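# Thompson Sampling for Irreversible Subset Expansion: A Short Regret Proof from One Determinant Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong, Jia, and Wang proved that exact Thompson sampling has $\widetilde O(d\sqrt n)$ Bayesian regret when it irreversibly selects $n$ alternatives with $d$-dimensional features under Poisson–multinomial logit feedback. We give a shorter and more elementary proof. One rank-one determinant inequality is applied twice, to the design of the selected set and to the posterior covariance. A two-moment calculation for the logit model connects the two applications. The argument needs no mutual information, Hellinger distance, or covering of the parameter space. Under the same assumptions, it yields a bound that is at most the original one for all parameter values, explicit constants included.

**Key words:** Thompson sampling, multinomial logit choice model, Bayesian regret, posterior covariance, elliptical potential

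## 1. Introduction

A firm that opens stores one at a time often cannot close them again, and it learns what customers want only from the stores it already operates. Hong, Jia, and Wang (2026) model this situation as *irreversible subset expansion*. A learner adds one alternative per period, observes multinomial logit (MNL) choices among everything added so far, and is judged by the total attraction of its final set.

Learning is hard here because of *information dilution*. The alternative added in period $t$ draws only about a $1/t$ share of the customers, so the usual information ratio has no uniform bound. Even so, the main theorem of Hong et al. (2026, Theorem 4) gives Thompson sampling a Bayesian regret of $\widetilde O(d\sqrt n)$. Their proof bounds each period's mutual information from below through Hellinger distances, and bounds the total from above by quantizing the unknown parameters.

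Mutual information serves one purpose in that proof: it controls a weighted sum of posterior variances. We ask whether this sum can be controlled directly, and show that first and second moments are enough.

### 1.1. Our Contributions

**A short proof of the full theorem.** We prove Theorem 1, which implies the theorem of Hong et al. with its stated constants (Corollary 1). The outside facts we use are Poisson thinning, the matrix determinant lemma, and concavity of $\log\det$. The table shows what replaces each of the seven lemmas in the original proof, the only earlier proof known to us.

| Task | Hong et al. (2026) | This paper |
|---|---|---|
| Reduce to greedy gaps | Lemma 7 | A matching of arms |
| Control action uncertainty | Lemmas 2, 5, 8: matrix Cauchy–Schwarz, posterior leverage, elliptical potential | Lemma 1 applied to the design |
| Bound one period's learning from below | Lemmas 4, 6: Poisson and categorical Hellinger distances, a Hessian bound, mutual information | Two moments of the logit score (Lemma 3) |
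| Bound total learning from above | Lemma 9: nets for both parameters, relative entropy of histories | Lemma 1 applied to the posterior covariance (Lemma 2) |

**Better dependence on the arrival rate.** Since the arrival rate is never quantized, our bound stays finite as its upper limit tends to infinity. As a separate by-product, the same lemmas show that regret decreases at high arrival rates as the minimax lower bound suggests (Theorem 2).

### 1.2. Paper Structure

Section 2 credits the ideas we build on, and Section 3 states the model. Section 4 gives the proof, and Section 5 concludes. Appendix A compares the constants and proves Theorem 2.

## 2. Related Work

Our argument draws on three lines of research.

**Bayesian analysis of Thompson sampling.** We use probability matching as in Russo and Van Roy (2014). Hong et al. (2026) build on the information-theoretic analyses of Russo and Van Roy (2016) and Neu et al. (2022). We keep their reduction to greedy gaps, their separation of action and parameter uncertainty by the unnormalized centered design, and their way of absorbing the dilution factor. Bounding the error on new actions by the error on past actions is also the principle behind the generalized eluder coefficient of Zhong et al. (2022). Our main change is in the treatment of parameter uncertainty.

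**Log-determinant potentials.** Lemma 1 combines a completed square with the standard one-step elliptical potential inequality (Hazan et al. 2007). The closest precedent for Lemma 2 is Hamidi and Bayati (2023). The idea of using the log-determinant of the regularized posterior covariance as a potential, together with Jensen's inequality, is taken from them. Their result requires observations whose mean is linear in the parameter. Lemma 2 assumes nothing about the observation model, so it applies to choice data with an unknown arrival rate.

**Second-order online learning.** Lemma 2 says that the posterior mean satisfies, on average over the prior, the kind of guarantee that Hazan et al. (2007) prove for the online Newton step. Pairing such a guarantee with a bound on a second moment by a first moment is a familiar technique, known through the Bernstein condition and stochastic exp-concavity (van Erven and Koolen 2016, Wintenberger 2021). The factor $(1-e^{-s})/s$ in Lemma 3 is familiar from self-concordant analysis of logistic regression (Bach 2010). We prove what we need of these ideas directly.

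## 3. Model

The model and assumptions are those of Hong et al. (2026).

### 3.1. Subset Expansion and Poisson–MNL Feedback

There are $N$ arms with known features $x_i\in\mathbb R^d$, and $2\le n\le N$. Starting from $S_0=\varnothing$, in period $t=1,\dots,n$ the learner picks $a_t\notin S_{t-1}$ and sets $S_t=S_{t-1}\cup\{a_t\}$. The unknown arrival rate $\lambda$ and preference vector $\theta$ have an arbitrary known joint prior. Unmarked norms are Euclidean.

**Assumption 1 (Boundedness)** *Every arm has $\|x_i\|\le1$. Almost surely, $\|\theta\|\le 1$ and $0<\underline\lambda\le\lambda\le\overline\lambda$.*

Let $w_i:=\exp(x_i^\top\theta)$. After choosing $a_t$, the learner sees counts $\boldsymbol y_t=(y_{it})_{i\in S_t}$. Given the past, $a_t$, and $(\lambda,\theta)$, these are independent Poisson variables with means $\lambda w_i/(1+\sum_{j\in S_t}w_j)$. Define

$$
M_t:=\sum_{i\in S_t}y_{it},\qquad q_i(S;\theta):=\frac{\exp(x_i^\top\theta)}{\sum_{j\in S}\exp(x_j^\top\theta)},\qquad \rho_t:=\frac{\underline\lambda\,t}{e+t},\qquad b_t:=1-e^{-\rho_t}.
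$$

Under the same conditioning, $M_t$ is Poisson with mean in $[\rho_t,\overline\lambda]$, because $w_i\ge e^{-1}$. Hence

$$
\boldsymbol y_t\mid M_t\sim\mathrm{Multinomial}\big(M_t,q(S_t;\theta)\big),\qquad b_t\le\mathbb P(M_t\ge1)\le\min\{1,\overline\lambda\}. \tag{1}
$$

The map $t\mapsto b_t$ is concave on $[0,\infty)$ and vanishes at $0$, so $t/b_t$ is nondecreasing.

### 3.2. Thompson Sampling and Regret

Let $\mathcal H_t$ be the $\sigma$-field generated by the actions and counts through period $t$. Thompson sampling draws $\widetilde\theta_t$ from the posterior of $\theta$ given $\mathcal H_{t-1}$, using fresh randomness. It then selects $a_t\in\arg\max_{i\notin S_{t-1}}x_i^\top\widetilde\theta_t$. Its Bayesian regret under the intrinsic-quality objective is

$$
\mathrm{BayesRegret}_n:=\mathbb E\Big[\max_{|S|=n}\sum_{i\in S}w_i-\sum_{i\in S_n}w_i\Big].
$$

## 4. Regret of Thompson Sampling

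### 4.1. Notation

*Posterior quantities.* Write $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal H_{t-1}]$, $m_t:=\mathbb E_t\theta$, and $\Sigma_t:=\mathbb E_t[(\theta-m_t)(\theta-m_t)^\top]$. Then $\|m_t\|\le1$ and $\operatorname{tr}\Sigma_t\le1$.

*Matrices.* For $C\succeq0$, put $\|v\|_C^2:=v^\top Cv$. Concavity of the logarithm, applied to the eigenvalues, gives

$$
\log\det(I+C)\le d\log(1+\operatorname{tr}C/d). \tag{2}
$$

*Centered design.* Let $\bar x_t$ be the average feature over $S_t$, and let $D_t:=\sum_{i\in S_t}(x_i-\bar x_t)(x_i-\bar x_t)^\top$ be the centered design of $S_t$. Then

$$
\|v\|_{D_t}^2=\min_{c\in\mathbb R}\sum_{i\in S_t}(x_i^\top v-c)^2,\qquad \operatorname{tr}D_t\le t,\qquad D_1=0. \tag{3}
$$

For $t\ge2$, put $z_t:=x_{a_t}-\bar x_{t-1}$, so that $\|z_t\|\le2$. Centered at $\bar x_{t-1}$, the sum defining $D_t$ would equal $D_{t-1}+z_tz_t^\top$. Moving the center to $\bar x_t=\bar x_{t-1}+z_t/t$ subtracts $z_tz_t^\top/t$. This gives the update of Welford (1962):

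$$
D_t=D_{t-1}+\tfrac{t-1}{t}\,z_tz_t^\top. \tag{4}
$$

### 4.2. A Determinant Inequality and the Posterior Mean

**Lemma 1 (Rank-one inequality)** *Let $A\succ0$, let $u,v\in\mathbb R^d$, and put $A'=A+uu^\top$. Then*

$$
2u^\top v\le\|v\|_{A'}^2+\log\det A'-\log\det A .
$$

*Proof.* Let $s=u^\top (A')^{-1}u$. Completing the square gives $2u^\top v-\|v\|_{A'}^2\le s$. The matrix determinant lemma gives $\det A/\det A'=1-s$, and $s\le-\log(1-s)$. □

The next lemma holds for any filtration $(\mathcal H_t)_{t=0}^n$ and any random $\theta$ in the unit ball.

**Lemma 2 (Error of the posterior mean)** *Let $g_t$ be bounded $\mathcal H_t$-measurable vectors with $\sum_{t=1}^n\mathbb E\|g_t\|^2\le T$, where $T>0$. Then $\xi_t:=g_t^\top(\theta-m_t)$ satisfies*

$$
\sum_{t=1}^n\mathbb E[2\xi_t-\xi_t^2]\le 1+d\log(1+T/d).
$$

*Proof.* Put $W_t=\Sigma_t+I/T$ and $u=m_{t+1}-m_t$, and let

$$
A':=W_{t+1}+uu^\top=\mathbb E_{t+1}\big[(\theta-m_t)(\theta-m_t)^\top\big]+I/T .
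$$

Then $u^\top g_t=\mathbb E_{t+1}\xi_t$ and $\|g_t\|_{A'}^2=\mathbb E_{t+1}\xi_t^2+\|g_t\|^2/T$. Lemma 1 with $v=g_t$ therefore reads

$$
\mathbb E_{t+1}[2\xi_t-\xi_t^2]\le\|g_t\|^2/T+\log\det A'-\log\det W_{t+1}.
$$

Since $\mathbb E_tA'=W_t$, Jensen's inequality gives $\mathbb E\log\det A'\le\mathbb E\log\det W_t$. Take expectations and telescope. As $W_{n+1}\succeq I/T$, the sum is at most $1+\mathbb E\log\det(I+T\Sigma_1)$. Now apply (2). □

### 4.3. Two Moments of the Logit Score

We will take $g_t$ to be a multiple of the average chosen feature minus the value that $m_t$ predicts for it. The next lemma shows that each summand in Lemma 2 then dominates a squared estimation error.

**Lemma 3 (One period of choices)** *Fix $\theta$ and $m$ in the unit ball and a set $S$ of $t\ge2$ arms with centered design $D$. Let $\boldsymbol y$ be $\mathrm{Multinomial}(M,q(S;\theta))$ given its random total $M$. Put $\alpha:=0.24$ and*

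$$
\mu:=\sum_{i\in S}q_i(S;m)\,x_i,\qquad g:=\frac{\alpha}{M}\sum_{i\in S}y_i(x_i-\mu),\qquad \xi:=g^\top(\theta-m),
$$

*with $g:=0$ if $M=0$. Then $\|g\|\le\mathbb I\{M\ge1\}$ and*

$$
\mathbb E[2\xi-\xi^2]\ge\frac{\mathbb P(M\ge1)}{35\,(t-1)}\,\|\theta-m\|_D^2 .
$$

*Proof.* The bound on $g$ follows from $\|x_i-\mu\|\le2$. Write $q_i=q_i(S;\theta)$, $\hat q_i=q_i(S;m)$, and $s_i=(x_i-\mu)^\top(\theta-m)\le4$. By construction, $\sum_i\hat q_is_i=0$, and $q_i=\hat q_ie^{s_i-c}$ for a constant $c$. Hence $\sum_iq_is_ie^{-s_i}=0$.

The function $(1-e^{-s})/s=\int_0^1e^{-sr}\,dr$ is decreasing and exceeds $\alpha$ at $s=4$. Therefore

$$
J:=\sum_iq_is_i=\sum_iq_is_i(1-e^{-s_i})\ge\alpha\sum_iq_is_i^2 .
$$

For each value $M\ge1$, the variable $\xi/\alpha$ is an average of $M$ draws of $s_i$ with $i\sim q$. By convexity of the square,

$$
\mathbb E[2\xi-\xi^2\mid M]\ge2\alpha J-\alpha^2\sum_iq_is_i^2\ge\alpha J .
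$$

All utilities lie in $[-1,1]$, so $q_i$ and $\hat q_i$ are at least $1/(1+(t-1)e^2)\ge1/(8.4(t-1))$. Since $\log q_i-\log\hat q_i=s_i-c$, the mean value theorem and (3) give

$$
J=\sum_i(q_i-\hat q_i)(s_i-c)\ge\sum_i\min\{q_i,\hat q_i\}(s_i-c)^2\ge\frac{\|\theta-m\|_D^2}{8.4\,(t-1)} .
$$

Finally, $\alpha/8.4=1/35$. □

### 4.4. Bayesian Regret Bound

**Theorem 1 (Bayesian regret of Thompson sampling)** *Let $L:=1+d\log\big(1+n\min\{1,\overline\lambda\}/d\big)$. Under Assumption 1, for $2\le n\le N$,*

$$
\mathrm{BayesRegret}_n\le\min\left\{n(e-e^{-1}),\ \ e-e^{-1}+e\sqrt{\frac{35\,n\,(L+1)}{b_n}\;d\log\Big(1+\frac n{4d}\Big)}\right\}. \tag{5}
$$

**Corollary 1 (Theorem 4 of Hong et al. 2026)** *Let $Q_n:=\max\{1,(en\overline\lambda)^{1/2}\}$ and $\kappa_0:=(1-\exp[-1/(2e^2)])/2$. Under the same assumptions,*

$$
\begin{aligned}
\mathrm{BayesRegret}_n\le\min\Bigg\{&n(e-e^{-1}),\ \ e-e^{-1}+e\Bigg(\frac d{\log(3/2)}\log\Big(1+\frac n{4d}\Big)\\
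&\times\bigg[4(n-1)+\frac n{\kappa_0b_n}\Big\{d\log(1+8Q_n)+\log\Big(1+2Q_n\log\frac{\overline\lambda}{\underline\lambda}\Big)+\frac12\Big\}\bigg]\Bigg)^{1/2}\Bigg\}.
\end{aligned} \tag{6}
$$

*In particular, the regret is $\widetilde O\big(d\sqrt{n/\min\{\underline\lambda,1\}}\big)$.*

The corollary is an arithmetic comparison of (5) with (6), carried out in Appendix A.1.

*Proof of Theorem 1.* The first entry of (5) holds because every $w_i$ lies in $[e^{-1},e]$. We prove the second.

*Step 1 (Greedy gaps).* Let $a_t^\star$ maximize $x_i^\top\theta$ over $i\notin S_{t-1}$. List an optimal set as $j_1,\dots,j_n$, with $j_t=a_t$ whenever $a_t$ belongs to it. Its other members are never selected. Thus $j_t\notin S_{t-1}$, and $w_{j_t}\le w_{a_t^\star}$, for every $t$.

The gap $w_{a_t^\star}-w_{a_t}$ is at most $e-e^{-1}$. By the mean value theorem, it is also at most $e\,(x_{a_t^\star}-x_{a_t})^\top\theta$. Put $\delta_t:=\widetilde\theta_t-m_t$. Given $\mathcal H_{t-1}$, the vectors $\theta$ and $\widetilde\theta_t$ are independent and identically distributed, so

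$$
\mathbb E_t[x_{a_t^\star}^\top\theta]-\mathbb E_t[x_{a_t}^\top\theta]=\mathbb E_t[x_{a_t}^\top\widetilde\theta_t]-\mathbb E_t[x_{a_t}^\top m_t]=\mathbb E_t[z_t^\top\delta_t].
$$

The last equality uses $\mathbb E_t\delta_t=0$. Consequently,

$$
\mathrm{BayesRegret}_n\le e-e^{-1}+eR,\qquad R:=\sum_{t=2}^n\mathbb E[z_t^\top\delta_t]. \tag{7}
$$

*Step 2 (Action uncertainty).* Let $V_t=4I+D_t$, $r=\sqrt{(t-1)/t}$, and $\eta>0$. By (4), Lemma 1 with $A=V_{t-1}$, $u=rz_t$, and $v=\eta\delta_t/r$ gives

$$
2\eta\,z_t^\top\delta_t\le\eta^2\Big[\tfrac t{t-1}\|\delta_t\|_{V_{t-1}}^2+(z_t^\top\delta_t)^2\Big]+\log\det V_t-\log\det V_{t-1}. \tag{8}
$$

The bracket is at most $12\|\delta_t\|^2+\frac t{t-1}\|\delta_t\|_{D_{t-1}}^2$. Given $\mathcal H_{t-1}$, the matrix $D_{t-1}$ is fixed and $\delta_t$ has the law of $\theta-m_t$. Taking expectations, summing, and using (2) and (3), we obtain

$$
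2\eta R\le\eta^2\Big[12n+\sum_{t=2}^n\frac t{t-1}\,\mathbb E\|\theta-m_t\|_{D_{t-1}}^2\Big]+d\log\Big(1+\frac n{4d}\Big). \tag{9}
$$

*Step 3 (Parameter uncertainty).* Set $g_1=0$. For $t\ge2$, let $g_t$ be the vector of Lemma 3 built from $(S_t,m_t,\boldsymbol y_t)$. It is $\mathcal H_t$-measurable, and (1) gives $\sum_t\mathbb E\|g_t\|^2\le n\min\{1,\overline\lambda\}$. Apply Lemma 3 conditionally on $(\mathcal H_{t-1},a_t,\lambda,\theta)$, using (1) and $D_t\succeq D_{t-1}$, and then apply Lemma 2:

$$
\sum_{t=2}^n\frac{b_t}{t-1}\,\mathbb E\|\theta-m_t\|_{D_{t-1}}^2\le35\sum_{t=1}^n\mathbb E[2\xi_t-\xi_t^2]\le35L .
$$

Since $t\le nb_t/b_n$, the bracket in (9) is at most $12n+35nL/b_n\le35n(L+1)/b_n$. Optimizing over $\eta$ and substituting into (7) proves (5). □

**Remark 1** *The proof uses the feedback model only through (1). In particular, Theorem 1 remains valid with $\overline\lambda=\infty$.*

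### 4.5. High Arrival Rates

Neither (5) nor (6) improves by more than a constant factor once $\underline\lambda$ exceeds $1$. Revealing each period's choices in small batches removes this limitation. The following result is proved in Appendix A.2 and is not needed for Theorem 1.

**Theorem 2 (Dependence on the arrival rate)** *Let $L':=1+d\log(1+n\overline\lambda/d)$. Under Assumption 1, for $2\le n\le N$,*

$$
\mathrm{BayesRegret}_n\le eL'\Big(5+24\sqrt{n/\underline\lambda}\Big).
$$

Hong et al. (2026, Theorem 3) prove a minimax lower bound of $\min\{n,d\sqrt{n/\underline\lambda}\}/(32e^2)$. For $\underline\lambda\le n$, Theorem 2 and the trivial bound $n(e-e^{-1})$ together match it in $n$, $d$, and $\underline\lambda$, up to a factor of order $1+\log(1+n\overline\lambda)$.

## 5. Conclusion

The regret bound for irreversible subset expansion follows from tracking two log-determinants. Growth of the design converts regret into squared estimation error on the arms already selected. Shrinkage of the posterior covariance bounds that error. Lemma 1 handles both, and dilution appears only as the factor $1/(t-1)$ in Lemma 3. Since Lemma 2 does not involve the likelihood, carrying the proof to another feedback model requires only a substitute for Lemma 3.

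## Appendix A: Supporting Material for Section 4

### A.1. Proof of Corollary 1

*Proof.* Since $Q_n\ge1$ and $Q_n^2\ge en\overline\lambda$, we have $(1+8Q_n)^2\ge e(1+n\overline\lambda)$. Therefore

$$
d\log(1+8Q_n)+\tfrac12\ \ge\ \tfrac12\big(1+d+d\log(1+n\overline\lambda)\big)\ \ge\ \tfrac12(L+1).
$$

The inequality $1-e^{-x}\le x$ gives $\kappa_0\le1/(4e^2)$, so

$$
\frac{1}{2\kappa_0\log(3/2)}\ge\frac{2e^2}{\log(3/2)}>36 .
$$

The remaining terms under the square root in (6) are nonnegative. Hence the right side of (6) is at least that of (5).

For the rate, concavity and monotonicity in $\underline\lambda$ give $b_n\ge b_2\ge(1-e^{-2/(e+2)})\min\{\underline\lambda,1\}$. □

### A.2. Proof of Theorem 2

The bound separates a noise-dependent term from an additive start-up cost. Zhu et al. (2026) obtain a bound of this form for linear-Gaussian bandits by a different argument.

*Proof. Step 1 (Parameter uncertainty).* Fix $k\ge1$. For the analysis only, assign each observed choice independently and uniformly to one of $k$ batches within its period. Given the past, $a_t$, and $(\lambda,\theta)$, Poisson thinning makes the batches of period $t$ independent copies of the feedback at rate $\lambda/k$. Each is nonempty with probability between $1-e^{-\rho_t/k}$ and $\overline\lambda/k$.

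Refine the filtration to reveal one batch at a time, with $a_t$ revealed together with the first batch of period $t$. Let $m_{t,j}$ be the posterior mean just before batch $j$. Apply Lemma 3 to each batch of periods $2,\dots,n-1$, and set $g=0$ for the other batches. Lemma 2, on the refined filtration with $T=n\overline\lambda$, gives

$$
\sum_{t=2}^{n-1}\frac{1-e^{-\rho_t/k}}{t-1}\sum_{j=1}^k\mathbb E\|\theta-m_{t,j}\|_{D_t}^2\le35L'.
$$

Given $\mathcal H_t$, the batch labels through period $t$ are independent of $(\lambda,\theta)$. The posterior mean at the end of that period is therefore still $m_{t+1}$. Both $D_t$ and $m_{t,j}$ are known by then, and the conditional mean minimizes squared error, so

$$
\mathbb E\|\theta-m_{t,j}\|_{D_t}^2\ge\mathbb E\|\theta-m_{t+1}\|_{D_t}^2 .
$$

Substitute this and let $k\to\infty$, so that $k(1-e^{-\rho_t/k})\to\rho_t$. We have $\rho_t/(t-1)\ge\underline\lambda/(2n)$ for $2\le t\le n-1$, and $D_1=0$. Hence

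$$
\sum_{t=2}^n\mathbb E\|\theta-m_t\|_{D_{t-1}}^2\le70\,nL'/\underline\lambda. \tag{10}
$$

*Step 2 (Action uncertainty).* Inequality (8) also holds with $V_t=I/\underline\lambda+D_t$. By choosing the sign of $v$, we may put $|z_t^\top\delta_t|$ on its left side. For $\eta\le1/4$, the bound $|z_t^\top\delta_t|\le4$ gives $\eta^2(z_t^\top\delta_t)^2\le\eta|z_t^\top\delta_t|$. Thus

$$
\eta\,|z_t^\top\delta_t|\le2\eta^2\|\delta_t\|_{V_{t-1}}^2+\log\det V_t-\log\det V_{t-1}.
$$

Taking expectations, summing, and using (2) and (10), we obtain

$$
\eta R\le2\eta^2\,\frac{n+70nL'}{\underline\lambda}+d\log\Big(1+\frac{n\underline\lambda}{d}\Big)\le L'\Big(\frac{144\,\eta^2n}{\underline\lambda}+1\Big).
$$

The choice $1/\eta=4+12\sqrt{n/\underline\lambda}$ yields $R\le L'\big(4+24\sqrt{n/\underline\lambda}\big)$. The theorem follows from (7) and $L'\ge1$. □
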